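\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\Null}{\mathcal P_N^0}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\vep}{\varepsilon}

\begin{document}
\title[Distance covariance when few stations report]{Distance covariance for random fields\\ when few stations report}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two random fields are monitored by $N$ stations at random locations, but in each period only $p$ randomly chosen stations report. We determine how many periods are needed to detect a given dependence between the fields by a test which is valid for all independent fields. For fixed $p$ and $N\to\infty$ this number is bounded, of order $\sqrt N$, of order $N$, or infinite. No other order is possible. We characterize the four cases and construct one test which attains all three finite orders. For the orders $\sqrt N$ and $N$ we find the best possible lower bounds for the limiting error, and the linear case has a phase transition. For every $p\ge2$, the distance covariance at $p$ random stations can be estimated uniformly consistently from $n$ periods if and only if $n/N\to\infty$.\\
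Keywords: Distance covariance, random field, independence test, missing data, exchangeable array, random hypergraph
\end{abstract}
\subjclass{Primary 62G10; Secondary 62G20 62M40 60G09 05C80}
\maketitle

\section{Introduction to the problem}

\subsection{Distance covariance at random locations and literature review}
Let $\pi$ be the joint law of two $p$-dimensional random vectors and $\varphi_\pi$ its characteristic function. The dependence between the vectors can be measured by the \emph{distance covariance}
\begin{equation}\label{eq:T}
T(\pi)=\iint\big|\varphi_\pi(\bs,\bt)-\varphi_\pi(\bs,0)\,\varphi_\pi(0,\bt)\big|^2\,\nu(d\bs)\,\nu(d\bt).
\end{equation}
If $\nu$ has a positive density, then $T(\pi)=0$ exactly when the vectors are independent. Feuerverger \cite{F} and Sz\'ekely et al.\ \cite{SRB} use densities proportional to $|\bs|^{-p-\beta}$, $\beta\in(0,2)$; we then write $T_\beta$. Finite measures $\nu$ require no moment conditions \cite{DMMW,MMS}. Unless stated otherwise, $\nu$ is the standard normal law.

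Distance covariance in Hilbert spaces was studied by Lyons \cite{L} and Janson \cite{J}, and for discretized processes by Dehling et al.\ \cite{DMMST}. Matsui et al.\ \cite{MMRT} built an independence test for two random fields observed at stations with iid uniform locations. Their theory for this design needs no rate of smoothness, but every station has to report in every period. They mention locations which change between periods (see also \cite{MMS}) and set this design aside. In their analysis of weather data they discard stations which have moved or have many gaps.

We ask how long one has to observe the fields if only a few stations report at a time. The difficulty is that pooling stations creates dependence. If sheltered stations tend to be warm and calm, then pooled records of temperature and wind are dependent even when the two fields are independent.

\subsection{Networks in which few stations report}
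Let $B\subset\R^d$ be a bounded Borel set of Lebesgue measure one, and let $U_1,U_2,\ldots$ be iid uniform on $B$. We condition on these locations throughout, and \emph{all results hold for a.e.\ realization of $(U_m)$}. The integer $p\ge1$ is fixed, and the network consists of the first $N>p$ stations.

A \emph{network law} $P$ is any law of a vector $Z=(X_m,Y_m)_{m\le N}$ of real measurements. The null hypothesis $\Null$ consists of all network laws under which $(X_m)_{m\le N}$ and $(Y_m)_{m\le N}$ are independent. Let $Z_i=(X_{im},Y_{im})_{m\le N}$ be iid with law $P$. Independently, let $S_i=(S_{i1},\ldots,S_{ip})$ be iid uniform on the set $\mathcal S_N$ of $p$-tuples of distinct stations. The data are
\[
\big(S_i,\,Z_i(S_i)\big),\qquad i=1,\ldots,n,
\]
where $Z(S)$ is the subvector indexed by $S$. We write $P_S$ for the law of $Z(S)$. The distance covariance at $p$ random stations is
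\[
T^{(p)}(P)=\frac1{|\mathcal S_N|}\sum_{S\in\mathcal S_N}T(P_S).
\]

We keep the alternative fixed while the network grows, and we allow for measurement errors. A \emph{model} is a random field of laws $\Pi(u)=\Pi(\Theta,u)$, $u\in B$. Here $\Theta$ is uniform on $[0,1]$, and $\Pi$ is a probability kernel from $[0,1]\times B$ to $\R^2$. Given $\Theta$, measurements at distinct stations are independent with laws $\Pi(U_m)$. Thus
\[
Q_\bu=\E\big[\Pi(u_1)\otimes\cdots\otimes\Pi(u_p)\big],\quad\bu\in B^p,\qquad
Q^N=\E\big[\Pi(U_1)\otimes\cdots\otimes\Pi(U_N)\big]
\]
are the laws at $p$ locations and on the whole network. For fields observed without error, $\Pi(u)$ is the point mass at $(X(u),Y(u))$. In examples we freely replace uniform variables by random elements of Polish spaces.

The smallest sum of error probabilities over all randomized tests $\Psi$, and the required number of periods, are
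\begin{align*}
r(n,N)&=\inf_\Psi\Big(\sup_{P\in\Null}\E_P[\Psi]+\E_{Q^N}[1-\Psi]\Big),\\
n_\vep(N)&=\inf\{n:r(n,N)\le\vep\},\qquad \vep\in(0,1).
\end{align*}

\subsection{Results and related work}
One might expect many different growth rates for $n_\vep(N)$. Two periods with $j$ common stations first appear when $n\asymp N^{j/2}$. Connected groups of $j$ periods first appear when $n\asymp N^{1-1/j}$. Our main result, Theorem~\ref{thm:main}, shows that for every model and every $p$,
\[
n_\vep(N)\asymp1,\qquad n_\vep(N)\asymp\sqrt N,\qquad n_\vep(N)\asymp N\qquad\text{or}\qquad n_\vep(N)=\infty,
\]
and it gives a necessary and sufficient condition for each case.

The closest earlier work concerns $p=1$, where one tests conditional independence given the station. Shah and Peters \cite{SP} showed that a valid test has no power if the conditioning variable is continuous. Kim et al.\ \cite{KNBW} traced this to the absence of ties. Our lower bound of order $\sqrt N$ is an argument of the same kind. Canonne et al.\ \cite{CDKS} studied worst-case sample sizes for discrete variables, and \cite{BSGM,Su} are recent contributions on qualitative testability. Zhu and Wang \cite{ZW} discuss the limits of two-sample testing for sparsely observed curves.

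For $p\ge2$ one may condition on the set of reporting stations. Tests of this type need two periods with the same set, hence $n$ of order at least $N^{p/2}$. We show that order $N$ always suffices, and that it can be necessary for every $p\ge2$. We are not aware of an earlier classification of this kind.

Several tools are borrowed. The compactness argument in Section~\ref{sec:sep} uses exchangeable arrays as in graph limit theory \cite{DJ}, and it is related to the inflation technique for latent variable models \cite{NW}. The linear upper bound uses a cut norm \cite{FK}, in the spirit of tensor completion \cite{GPY}. The role of cycles is familiar from synchronization and community detection \cite{Si,MNS}.

Our results concern what is statistically possible. The general test involves infima over large sets of laws, and we do not claim that it can be computed efficiently. Two of the three upper bounds have non-explicit constants.

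\subsection{Organization of the paper}
Section~\ref{sec:order} contains the classification. In Section~\ref{sec:exact} we give exact limiting errors, the phase transition and the result on estimation. Section~\ref{sec:errors} deals with independent measurement errors. The remaining sections contain the proofs of three propositions, and the Appendix collects facts about a random graph. We write $c$ for positive constants which may change from line to line.

\section{The order of the sample size}\label{sec:order}

\subsection{Technical conditions}
Let $\kappa_X,\kappa_Y$ be probability kernels from $[0,1]\times B\times[0,1]$ to $\R$. For $q\ge1$, $\bu\in B^q$ and $\bw\in[0,1]^q$ define a law on $\R^q\times\R^q=(\R^2)^q$ by
\[
M_{\bu,\bw}=\Big(\int_0^1\bigotimes_{j=1}^q\kappa_X(a,u_j,w_j)\,da\Big)\otimes\Big(\int_0^1\bigotimes_{j=1}^q\kappa_Y(a,u_j,w_j)\,da\Big).
\]
It describes two \emph{independent} fields at stations with permanent, unobserved \emph{marks} $w_j$. Consider the following conditions on a model.
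\begin{enumerate}
\item[(H)] \emph{Hidden marks.} There are $\kappa_X,\kappa_Y$ such that
\[
Q_\bu=\int M_{\bu,\bw}\,dw_1\cdots dw_p\qquad\text{for a.e. }\bu\in B^p.
\]
\item[(C)] \emph{Concealed marks.} There are $\kappa_X,\kappa_Y$ such that
\[
Q_\bu=\int M_{\bu,\bw}\,dw_2\cdots dw_p\qquad\text{for a.e. }(\bu,w_1)\in B^p\times[0,1].
\]
\item[(I)] \emph{Independence at $p$ locations.} For a.e.\ $\bu\in B^p$, the vectors $(X_j)_{j\le p}$ and $(Y_j)_{j\le p}$ are independent under $Q_\bu$.
\end{enumerate}
Condition (H) says that one period of data can be imitated by independent fields with random marks. Under (C) these data are, in addition, independent of each single mark. We have (I)$\Rightarrow$(C)$\Rightarrow$(H). For the first implication, take the two marginals of $\Pi(a,u)$ as kernels.

The \emph{reporting graph} $G$ is the bipartite graph which joins period $i$ to the stations in $S_i$.

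\begin{proposition}\label{prop:low}
Under {\rm(H)}, $r(n,N)\ge\P(S_1,\ldots,S_n\text{ are disjoint})$. Under {\rm(C)}, $r(n,N)\ge\P(G\text{ is a forest})$. Under {\rm(I)}, $r(n,N)=1$.
\end{proposition}

For the upper bounds let $O_i\in\R^{(d+2)p}$ be the list of triples $(U_m,X_{im},Y_{im})$, $m=S_{i1},\ldots,S_{ip}$. For a network law $P$ and $\theta\in\R^{(d+2)p}$ put
\begin{gather*}
g_P(\theta,m)=\E_P\big[e^{\ii\theta^\top O_1}\mid S_{11}=m\big],\\
\phi_P(\theta)=\frac1N\sum_{m=1}^Ng_P(\theta,m),\qquad
\chi_P(\theta)=\frac1N\sum_{m=1}^N|g_P(\theta,m)|^2.
\end{gather*}
Let $\|\cdot\|$ be the $L^2$-norm with respect to the standard normal law on $\R^{(d+2)p}$. The three functionals
\begin{align*}
\Delta_1(P)&=\inf_{P'\in\Null}\|\phi_P-\phi_{P'}\|,\\
\Delta_2(P)&=\inf_{P'\in\Null}\big(\|\phi_P-\phi_{P'}\|+\|\chi_P-\chi_{P'}\|\big),\qquad
\Delta_3(P)=T^{(p)}(P)
\end{align*}
vanish on $\Null$.

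\begin{proposition}\label{prop:sep}
If {\rm(H)} fails, then $\liminf_N\Delta_1(Q^N)>0$. If {\rm(C)} fails, then $\liminf_N\Delta_2(Q^N)>0$. If {\rm(I)} fails, then $\lim_N\Delta_3(Q^N)>0$.
\end{proposition}

\begin{proposition}\label{prop:est}
For $n\ge2$ there are statistics $\wh\Delta_1,\wh\Delta_2,\wh\Delta_3$ such that $\E_P|\wh\Delta_k-\Delta_k(P)|\le\rho_k$ for every network law $P$, where
\[
\rho_1=n^{-1/2},\qquad\rho_2=3n^{-1/2}+2\sqrt N/n,\qquad\rho_3=c_0\sqrt{N/n},
\]
and $c_0$ depends only on $p$. Moreover,
\begin{equation}\label{eq:tail}
\P_P\Big(|\wh\Delta_3-T^{(p)}(P)|>c_0\sqrt{(N+x)/n}\Big)\le e^{-x},\qquad x>0.
\end{equation}
The statements on $\wh\Delta_3$ also hold for $T_\beta$ in place of $T$, with $c_0=c_0(p,\beta)$, if the measurements take values in $[0,1]$.
\end{proposition}

These propositions are proved in Sections~\ref{sec:low}--\ref{sec:est}.

\subsection{Some examples}
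Under $M_{\bu,\bw}$ the law of $(X_j)_{j\in J}$ depends on the marks only through $(w_j)_{j\in J}$, and likewise for $Y$. This gives two simple necessary conditions. For a.e.\ $\bu$, the vectors $(X_j)_{j\in J}$ and $(Y_j)_{j\in J'}$ are independent under $Q_\bu$ provided that
\begin{equation}\label{eq:nec}
\big[\text{(H) holds and }J\cap J'=\emptyset\big]\quad\text{or}\quad\big[\text{(C) holds and }|J\cap J'|\le1\big].
\end{equation}
For $p=1$, (C) is therefore equivalent to (I). Also, (H) always holds for $p=1$: write $Q_u$ as the law of a function of $u$ and a uniform mark, and use point masses as kernels.

\begin{example}
Let $X$ be a fractional Brownian sheet or a symmetric stable L\'evy sheet on $[0,1]^d$. As in the simulations of \cite{MMRT}, let $Y=\rho X+\rho'X'$ for an independent copy $X'$ and $\rho\ne0$. Then $X(u)$ and $Y(v)$ are dependent for all interior points $u,v$. For $p=1$, (H) holds and (C) fails. For $p\ge2$, (H) fails by \eqref{eq:nec}.
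\end{example}

\begin{example}\label{ex:equal}
Let the $X_m$ be iid uniform on $[0,1)$ and $Y_m=X_m$. For every $p$, (H) holds with $\kappa_X=\kappa_Y$ the point mass at $w$. By \eqref{eq:nec}, (C) fails.
\end{example}

\begin{example}\label{ex:circle}
Let the $X_m$ be iid uniform on $[0,1)$ and $Y_m=X_m+\Theta$, with addition modulo~$1$. For $p\ge2$, (I) fails because $X_1-X_2=Y_1-Y_2$. Let $\kappa_X=\kappa_Y$ be the point mass at $a+w$. Then $M_{\bu,\bw}$ is the law of $(A+w_j,A'+w_j)_{j\le p}$ for independent uniform $A,A'$. If $w_1$ is fixed and $w_2,\ldots,w_p$ are iid uniform, then $A+w_1,\ldots,A+w_p,A'-A$ are iid uniform. Hence (C) holds.
\end{example}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every model, every $p\ge1$ and every $\vep\in(0,1)$ the following statements hold as $N\to\infty$.
\begin{enumerate}
\item[\rm1.] If {\rm(H)} fails, then $n_\vep(N)=O(1)$.
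\item[\rm2.] If {\rm(H)} holds and {\rm(C)} fails, then $n_\vep(N)\asymp\sqrt N$.
\item[\rm3.] If {\rm(C)} holds and {\rm(I)} fails, then $n_\vep(N)\asymp N$.
\item[\rm4.] If {\rm(I)} holds, then $n_\vep(N)=\infty$.
\end{enumerate}
The upper bounds are attained by one test which does not depend on the model and has level $\vep/2$ on $\Null$ for all $n\ge2$ and all $N$. For every $p\ge2$ all four cases occur.
\end{theorem}

\begin{proof}
Put $\xi=\vep/2$ and reject if $\wh\Delta_k>3\rho_k/\xi$ for some $k\in\{1,2,3\}$. By Proposition~\ref{prop:est} and Markov's inequality, the level is at most $\xi$.

In case $k\le3$, Proposition~\ref{prop:sep} yields $\delta>0$ with $\Delta_k(Q^N)\ge\delta$ for large $N$. If $\rho_k\le\xi\delta/4$, then acceptance implies $|\wh\Delta_k-\Delta_k(Q^N)|\ge\delta/4$, which has probability at most $\xi$ under $Q^N$. For $k=1,2,3$ the inequality $\rho_k\le\xi\delta/4$ holds once $n\ge c$, $n\ge c\sqrt N$, $n\ge cN$, respectively.

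By Proposition~\ref{prop:low} and Lemma~\ref{lem:graph}, (H) implies $r(n,N)\ge1-n^2p^2/(2N)$, and (C) implies
\[
r(n,N)\ge1-\sum_{\ell\ge2}\frac{\lambda_N^\ell}{2\ell},\qquad\text{where }\lambda_N=\frac{np(p-1)}{N-1}.
\]
These bounds exceed $\vep$ if $n/\sqrt N$, respectively $n/N$, is small enough. Part 4 follows from Proposition~\ref{prop:low}. The last claim follows from the three examples and any pair of independent fields.
\end{proof}

\section{Exact constants and a phase transition}\label{sec:exact}

\subsection{The limiting error}
The next result shows that the bounds of Proposition~\ref{prop:low} cannot be improved in the limit.

\begin{theorem}\label{thm:exact}
Let $\lambda\in(0,\infty)$ and $N\to\infty$.
\begin{enumerate}
\item[\rm1.] If {\rm(H)} holds and $n^2p^2/N\to\lambda$, then $\liminf r(n,N)\ge e^{-\lambda/2}$. In Example~\ref{ex:equal}, $r(n,N)$ converges to this bound.
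\item[\rm2.] If $p\ge2$, {\rm(C)} holds and $np(p-1)/N\to\lambda$, then
\[
\liminf r(n,N)\ge e^{\lambda/2}\sqrt{(1-\lambda)_+}\,.
\]
In Example~\ref{ex:circle}, $r(n,N)$ converges to this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:low} and Lemma~\ref{lem:graph}. It remains to give matching tests in the examples.

{\bf1.} Reject if (i) $X_i(S_i)=Y_i(S_i)$ for all $i$, and (ii) some station reports two different values of $X$. The type II error equals $\P(S_1,\ldots,S_n\text{ are disjoint})$.

Let $P\in\Null$ and $\delta=\P_P(X_1(S_1)\ne Y_1(S_1))$. Then (i) has probability at most $e^{-n\delta}$. Since $Y_1$ is independent of $(X_1,S_1)$, there is a fixed $y\in\R^N$ with $\P_P(X_1(S_1)\ne y(S_1))\le\delta$. Call period $i$ \emph{bad} if $X_i(S_i)\ne y(S_i)$. Event (ii) requires a bad period which shares a station with another period. This has probability at most $n\delta\cdot np^2/N\le c\delta$. Uniformly on $\Null$, the type I error is therefore at most
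\begin{equation}\label{eq:level}
\sup_{\delta\ge0}\,\min(c\delta,e^{-n\delta})=O(n^{-1}\log n).
\end{equation}

{\bf2.} Read all measurements modulo $1$, and first assume $\lambda<1$. Reject if (i) the vector $X_i(S_i)-Y_i(S_i)$ has equal components for each $i$, and (ii) $G$ contains a cycle $m_0,i_1,m_1,\ldots,i_\ell,m_\ell=m_0$ with
\begin{equation}\label{eq:cycle}
\sum_{j=1}^\ell\big(X_{i_jm_j}-X_{i_jm_{j-1}}\big)\ne0.
\end{equation}
Under $Q^N$ this sum is uniform for every cycle. Hence the type II error equals $\P(G\text{ is a forest})$.

For $P\in\Null$ let $\delta$ be the probability that a given period violates (i). As before, there is $y\in\R^N$ such that $X_i(S_i)-y(S_i)$ has unequal components with probability at most $\delta$. Call such a period bad. If a cycle contains no bad period, the sum in \eqref{eq:cycle} equals $\sum_j(y_{m_j}-y_{m_{j-1}})=0$. By part 3 of Lemma~\ref{lem:graph}, (ii) has probability at most $n\delta\cdot c/N\le c\delta$. So \eqref{eq:level} again bounds the type I error.

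For $\lambda\ge1$ use that $r(n,N)$ is non-increasing in $n$ and that the limit just obtained tends to $0$ as $\lambda\uparrow1$.
\end{proof}

\subsection{The critical constant and estimation of the distance covariance}
By Theorem~\ref{thm:exact}, in case 2 of Theorem~\ref{thm:main} no constant multiple of $\sqrt N$ periods makes the error vanish. Case 3 is different. For $p\ge2$ define
\[
\lambda_c=\inf\Big\{\lambda>0:\ r\Big(\Big\lceil\frac{\lambda N}{p(p-1)}\Big\rceil,N\Big)\to0\Big\}.
\]

\begin{theorem}\label{thm:phase}
Let $p\ge2$.
\begin{enumerate}
\item[\rm1.] If {\rm(C)} holds and {\rm(I)} fails, then $1\le\lambda_c<\infty$. There is $c>0$ such that $r(n,N)\le2e^{-cn}$ for large $N$ and $n\ge N/c$. The value $\lambda_c=1$ occurs, and so do arbitrarily large values.
\item[\rm2.] Let $n=n_N$ and $N\to\infty$. Estimators $\wh T$ with
\[
\sup_P\E_P\big|\wh T-T^{(p)}(P)\big|\to0
\]
exist if and only if $n/N\to\infty$. The same is true for $T_\beta$ if the supremum is taken over the network laws with measurements in $[0,1]$.
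\end{enumerate}
\end{theorem}

\begin{proof}
{\bf1.} Choose $\delta>0$ with $T^{(p)}(Q^N)\ge\delta$ for large $N$, and reject if $\wh\Delta_3>\delta/2$. The exponential bound follows from \eqref{eq:tail} with $x=cn$, where $c_0\sqrt{2c}<\delta/2$. Theorem~\ref{thm:exact} gives $\lambda_c\ge1$, with equality in Example~\ref{ex:circle}.

To obtain large values we dilute this example. Let $\alpha,\alpha'$ be independent Bernoulli variables with mean $\gamma\in(0,1)$, drawn anew in each period. If $\alpha\alpha'=1$, generate the measurements as in Example~\ref{ex:circle}. Otherwise let all of them be iid uniform. This model violates (I).

For $\bw\in[0,1)^N$ define $P^\bw\in\Null$ as follows. If $\alpha=1$ then $X_m=A+w_m$, and otherwise the $X_m$ are iid uniform. Define $(Y_m)$ independently in the same way from $\alpha',A'$. As in Example~\ref{ex:circle}, the identity in (C) holds for each value of $(\alpha,\alpha')$. Hence the model satisfies (C).

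Call a period \emph{active} if $\alpha+\alpha'\ge1$. Only active periods involve the marks. Condition on all $S_i$ and all Bernoulli variables. By the argument of Section~\ref{sec:low}, the data have the same law under $Q^N$ as under $P^\bw$ with uniformly distributed $\bw$, unless $G$ has a cycle of active periods. By Lemma~\ref{lem:graph}, the total variation distance between the two laws of the data is at most
\begin{equation}\label{eq:tv}
\sum_{\ell\ge2}\frac{(2\gamma\lambda_N)^\ell}{2\ell}\le\frac18\qquad\text{if }\gamma\lambda_N\le\frac14.
\end{equation}
Hence $\lambda_c\ge1/(4\gamma)$.

{\bf2.} Sufficiency follows from Proposition~\ref{prop:est}. If $n/N$ is bounded along a subsequence, choose $\gamma$ so small that \eqref{eq:tv} holds along it. We have $T^{(p)}(P^\bw)=0$ for all $\bw$, while $T^{(p)}(Q^N)$ has a positive limit by \eqref{eq:slln}. Thresholding a uniformly consistent estimator would distinguish the two laws with vanishing error, contrary to \eqref{eq:tv}. All measurements in this argument lie in $[0,1]$, so it also applies to $T_\beta$.
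\end{proof}

\section{Random fields with independent measurement errors}\label{sec:errors}

\subsection{Technical conditions}
A model has \emph{independent errors} if $\Pi(u)=\Pi_X(u)\otimes\Pi_Y(u)$ for all $u$. The errors of $X$ are \emph{additive} if $\Pi_X(u)$ is a random translate of a non-random law, which may depend on $u$. These are conditions on the alternative only, and the null hypothesis is still $\Null$.

\begin{lemma}\label{lem:diag}
Let $F_j,\wt F_j$, $j\le q$, be bounded measurable complex random fields on $B$. If $\E\prod_jF_j(u_j)=\E\prod_j\wt F_j(u_j)$ for a.e.\ $\bu\in B^q$, then $\E\prod_jF_j(u)=\E\prod_j\wt F_j(u)$ for a.e.\ $u\in B$.
\end{lemma}

\begin{proof}
Average each $u_j$ over the intersection of $B$ with a ball centered at $u$, and let the radius tend to zero. By Lebesgue's differentiation theorem and Fubini's theorem, for a.e.\ $u$ the averages converge a.s.\ to $F_j(u)$ and $\wt F_j(u)$. Now use bounded convergence.
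\end{proof}

We also use Hardy's theorem \cite{H}: if $v>0$, $|f(x)|\le c\,e^{-x^2/(4v)}$ and $|\int e^{\ii zx}f(x)\,dx|\le c\,e^{-vz^2}$, then $f$ is a multiple of $e^{-x^2/(4v)}$. We apply it as in the proof that Gaussians are extremal among positive, positive definite functions; see \cite[Proposition 4.1]{JMR}.

\subsection{Main result for independent errors}

\begin{theorem}\label{thm:errors}
Assume that the model has independent errors and that {\rm(I)} fails.
\begin{enumerate}
\item[\rm1.] If $p\ne2$, or if the errors of one of the fields are additive, then $n_\vep(N)=O(\sqrt N)$.
\item[\rm2.] If $p\ge2$ and the errors of both fields are additive and normal, with variances $\sigma_X^2(u),\sigma_Y^2(u)\ge0$, then $n_\vep(N)=O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we must show that (C) implies (I) in part 1, and that (H) implies (I) in part 2. The case $p=1$ was settled after \eqref{eq:nec}, so let $p\ge2$.

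Take kernels as in (H) and independent uniform $A,A'$. Put
\[
\wt\Pi(u)=\int_0^1\kappa_X(A,u,w)\otimes\kappa_Y(A',u,w)\,dw .
\]
Then $Q_\bu=\E\bigotimes_j\wt\Pi(u_j)$ for a.e.\ $\bu$. The two marginals of $\wt\Pi(u)$ depend only on $A$ and only on $A'$, respectively. Hence (I) follows if $\wt\Pi(u)$ is a.s.\ a product measure for a.e.\ $u$.

Fix rational $s,t$. Let $f(u)$ and $\wt f(u,w)$ be the characteristic functions of $\Pi_X(u)$ and $\kappa_X(A,u,w)$ at $s$. Define $g(u)$ and $\wt g(u,w)$ in the same way from $\Pi_Y(u)$ and $\kappa_Y(A',u,w)$ at $t$. Let $\wt f(u)$, $\wt g(u)$, $\wt h(u)$ be the integrals over $w$ of $\wt f(u,w)$, $\wt g(u,w)$ and their product. Thus $\wt h(u)$ is the characteristic function of $\wt\Pi(u)$ at $(s,t)$. Condition (H) at two locations and Lemma~\ref{lem:diag} give, for a.e.\ $u$,
\begin{equation}\label{eq:two}
\E|\wt h|^2=\E|fg|^2,\qquad\E|\wt f|^2=\E|f|^2,\qquad\E|\wt g|^2=\E|g|^2.
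\end{equation}

{\bf1.} Let the kernels satisfy (C). Then $\E[\wt f(u_1,w)\ov{\wt f(u_2)}]=\E[f(u_1)\ov{f(u_2)}]$ a.e. By Lemma~\ref{lem:diag}, $\E[\wt f(u,w)\ov{\wt f(u)}]=\E|f(u)|^2$ for a.e.\ $(u,w)$, and likewise for $g$. Multiply these two identities, use the independence of $A$ and $A'$, and integrate over $w$. This yields
\begin{equation}\label{eq:cross}
\E\big[\wt h\,\ov{\wt f\,\wt g}\,\big]=\E|f|^2\,\E|g|^2 .
\end{equation}
From \eqref{eq:two} and \eqref{eq:cross},
\[
\E|\wt h-\wt f\,\wt g|^2=\operatorname{cov}(|f|^2,|g|^2).
\]
If the errors of one field are additive, then $|f|$ or $|g|$ is non-random, and the covariance is zero. If $p\ge3$, then (H) gives
\[
\E\big[\wt h(u_1)\,\ov{\wt f(u_2)\,\wt g(u_3)}\,\big]=\E\big[f(u_1)g(u_1)\,\ov{f(u_2)\,g(u_3)}\,\big]\qquad\text{a.e.}
\]
By Lemma~\ref{lem:diag} the left-hand side of \eqref{eq:cross} equals $\E|fg|^2$, so the covariance is again zero. Thus $\wt h=\wt f\,\wt g$ a.s.\ for all rational $s,t$, and $\wt\Pi(u)$ is a product measure.

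{\bf2.} By \eqref{eq:two} and continuity, for a.e.\ $u$ we have $\E|\wt h|^2=e^{-v}$ for all real $s,t$, where $v=\sigma_X^2s^2+\sigma_Y^2t^2$. Fix such a $u$ and rational $s,t$. Let $\mu$ be the image of $\wt\Pi(u)$ under $(x,y)\mapsto sx+ty$. Let $\mu^\circ$ be its symmetrization, with characteristic function $|\varphi_\mu|^2$. Then $\E\mu^\circ=N(0,2v)$.

If $v=0$, then $\mu$ is a.s.\ a point mass. If $v>0$ and $D$ is an event, then the measure $\E[\mu^\circ\mathbf 1_D]$ is at most $N(0,2v)$, and its Fourier transform at $z$ lies in $[0,e^{-vz^2}]$. By Hardy's theorem it equals $\P(D)\,N(0,2v)$. Since $D$ is arbitrary, $\mu^\circ=N(0,2v)$ a.s. By Cram\'er's theorem, convolution factors of a normal law are normal, so $\mu$ is normal with variance $v$.

This holds a.s.\ for all rational $s,t$. Therefore $\wt\Pi(u)$ is normal with diagonal covariance matrix, hence a product measure.
\end{proof}

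\subsection{Some examples}
For $p=2$, neither additivity in part 1 nor normality in part 2 can be dropped.

\begin{example}
Let $R$ take the values $r_0<r_1$ in $[0,1]$ with equal probability, and put
\[
X_m=\sqrt R\,\zeta+\sqrt{1-R}\,e_m,\qquad Y_m=\sqrt R\,\zeta'+\sqrt{1-R}\,e_m',
\]
where the remaining variables are iid standard normal and independent of $R$. Let $\Phi_r$ be the standard bivariate normal law with correlation $r$. For $p=2$ we have $Q_\bu=\frac12(\Phi_{r_0}\otimes\Phi_{r_0}+\Phi_{r_1}\otimes\Phi_{r_1})$, so (I) fails.

Now take marks uniform on $\{1,2\}$. Given the marks, use two independent copies of
\[
\big(\sqrt{r_0}\,\zeta_0+\sqrt{r_1-r_0}\,\zeta_{w_j}+\sqrt{1-r_1}\,e_j\big)_{j=1,2},
\]
again with iid standard normal variables. Then $M_{\bu,\bw}=\Phi_{r_1}\otimes\Phi_{r_1}$ if $w_1=w_2$, and $M_{\bu,\bw}=\Phi_{r_0}\otimes\Phi_{r_0}$ otherwise. Hence (C) holds and $n_\vep(N)\asymp N$.
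\end{example}

\begin{example}
Split $B$ into sets $B_1,B_2$ of positive measure. Let $\zeta_1,\zeta_2,\sigma$ be independent fair signs and $b=\frac12\log2$. For $U_m\in B_k$ put
\[
X_m=b\,\zeta_k+e_m,\qquad Y_m=b\,\sigma\zeta_k+e'_m,
\]
with iid centered errors, and let $p=2$. If $u_1\in B_1$ and $u_2\in B_2$, then $\operatorname{cov}(X_1X_2,Y_1Y_2)=b^4$, so (I) fails. With normal errors, $n_\vep(N)=O(1)$.

Now let the errors have density $\frac12e^{-|x|}$, and let $\mu_\pm$ be the law of $\pm b+e_1$. The density ratio of $\mu_+$ and $\mu_-$ lies in $[1/2,2]$. Therefore $\mu_x=\frac{1+x}2\mu_++\frac{1-x}2\mu_-$ is a probability measure for $|x|\le3$. Let $(A_1,A_2)$, $(A_1',A_2')$ and the mark $(w',w'')$ consist of independent fair signs. Take $\kappa_X=\mu_x$ and $\kappa_Y=\mu_y$, where $(x,y)=(A_1,A_1')$ on $B_1$ and
\[
x=(1+w')A_2+w''A_1,\qquad y=(1-w')A_2'+w''A_1'\qquad\text{on }B_2.
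\]
The measure $\mu_x\otimes\mu_y$ is an affine function of $(x,y,xy)$. On $B_k$, $\wt\Pi$ is this function at $(A_k,A_k',A_1A_1')$, and $\Pi$ is the same function at $(\zeta_k,\sigma\zeta_k,\sigma)$. The vectors
\[
(A_1,A_2,A_1',A_2',A_1A_1')\qquad\text{and}\qquad(\zeta_1,\zeta_2,\sigma\zeta_1,\sigma\zeta_2,\sigma)
\]
both have mean zero and identity covariance matrix. Hence (H) holds for $p=2$. By Theorems~\ref{thm:main} and \ref{thm:errors}, $n_\vep(N)\asymp\sqrt N$. Thus the error distribution alone can change the order of the sample size.
\end{example}

\section{Proof of Proposition~\ref{prop:low}}\label{sec:low}
Write $U_S$ for the locations of the stations in $S$. For a.e.\ realization of $(U_m)$, the assumed condition holds at $\bu=U_S$ for all tuples $S$ of distinct stations. Under (I), the product of the $X$- and $Y$-marginals of $Q^N$ belongs to $\Null$ and generates the same data as $Q^N$. Hence $r(n,N)=1$.

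Under (H) or (C), put $P^\bw=M_{(U_1,\ldots,U_N),\bw}\in\Null$. Draw $\bw$ uniformly from $[0,1]^N$, once for all periods. Given $S_1,\ldots,S_n$, the laws of the measurements under this mixture and under $Q^N$ are
\begin{equation}\label{eq:mix}
\int\bigotimes_{i=1}^nM_{U_{S_i},\bw(S_i)}\,d\bw\qquad\text{and}\qquad\bigotimes_{i=1}^nQ_{U_{S_i}}.
\end{equation}
Suppose that they coincide on an event $D$ determined by $S_1,\ldots,S_n$. Then for every test $\Psi$,
\[
\sup_{P\in\Null}\E_P[\Psi]+\E_{Q^N}[1-\Psi]\ge\int\E_{P^\bw}[\Psi\mathbf 1_D]\,d\bw+\E_{Q^N}[(1-\Psi)\mathbf 1_D]=\P(D).
\]
If the $S_i$ are disjoint, the integral in \eqref{eq:mix} factorizes, and (H) gives equality.

Now assume (C) and let $G$ be a forest. After deleting the stations of degree at most one we still have a forest, and any vertex of degree at most one in it is a period. So some period $i$ has at least $p-1$ stations which report in no other period. Integrate out $p-1$ such marks. The definitions of $Q_\bu$ and $M_{\bu,\bw}$ are equivariant under permutations, so (C) applies whichever position the remaining station has. The $i$th factor becomes $Q_{U_{S_i}}$ for a.e.\ value of the remaining mark. Remove this period and use induction.

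The argument is unchanged if the model and the kernels vary from period to period, as long as (C) holds in each period. This version was used for \eqref{eq:tv}.\qed

\section{Proof of Proposition~\ref{prop:sep}}\label{sec:sep}
By the strong law of large numbers for $U$-statistics,
\begin{equation}\label{eq:slln}
T^{(p)}(Q^N)\to\int_{B^p}T(Q_\bu)\,d\bu\qquad\text{a.s.}
\end{equation}
The limit is positive unless (I) holds. This proves the third statement.

For the other two we use the Aldous--Hoover theorem (\cite{A}, \cite[Chapter 7]{K}) in the following form. Let $(\Xi_{ij})_{i,j\ge1}$ be an array with values in a Euclidean space such that
\begin{enumerate}
\item[(a)] its law is invariant under separate finite permutations of rows and columns, and any two rectangular subarrays with no common row and no common column are independent.
\end{enumerate}
Then the array has the law of $(F(A_i,E_j,\eta_{ij}))_{i,j\ge1}$ for a measurable $F$ and iid uniform $A_i,E_j,\eta_{ij}$.

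\emph{Limits under the model.} Let $O=(V_j,X_j,Y_j)_{j\le p}$, where the $V_j$ are iid uniform on $B$ and the measurements have conditional law $Q_{(V_1,\ldots,V_p)}$. Put
\[
g(\theta,u)=\E[e^{\ii\theta^\top O}\mid V_1=u],\qquad\phi(\theta)=\int_Bg(\theta,u)\,du,\qquad\chi(\theta)=\int_B|g(\theta,u)|^2\,du.
\]
For fixed $\theta$, $\phi_{Q^N}(\theta)$ is a $U$-statistic of order $p$ in $U_1,\ldots,U_N$ with mean $\phi(\theta)$. Up to $O(1/N)$, $\chi_{Q^N}(\theta)$ is a $U$-statistic of order $2p-1$ with mean $\chi(\theta)$. Both kernels are bounded. The strong law, Fubini's theorem and bounded convergence give
\[
\|\phi_{Q^N}-\phi\|+\|\chi_{Q^N}-\chi\|\to0\qquad\text{a.s.}
\]
Fix a realization of $(U_m)$ with this property.

\emph{Construction of the kernels.} Suppose that $\liminf_N\Delta_1(Q^N)=0$. Along a subsequence there are $P_N\in\Null$ with $\|\phi_{P_N}-\phi\|\to0$. This distance between characteristic functions metrizes weak convergence, so $O_1$ under $P_N$ converges in law to $O$.

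Let $J_1,J_2,\ldots$ be iid uniform on $\{1,\ldots,N\}$. Independently, let $Z_1,Z_2,\ldots$ be iid with law $P_N$. The array
\[
\Xi^N_{ij}=\big(U_{J_j},X_{iJ_j},Y_{iJ_j}\big),\qquad i,j\ge1,
\]
satisfies (a). It has two further properties.
\begin{enumerate}
\item[(b)] The first component does not depend on $i$.
\item[(c)] The law of the array is unchanged if, for all $i$, the second components in row $i$ are taken from row $2i-1$ and the third components from row $2i$.
\end{enumerate}
Property (c) is where we use $P_N\in\Null$.

Each entry has the law of the first triple in $O_1$, so the arrays are tight. Along a further subsequence they converge in law to an array $\Xi$, which inherits (a)--(c). Represent $\Xi$ by $F=(F_0,F_1,F_2)$.

By (b), $F_0(A_1,E_1,\eta_{11})=F_0(A_2,E_1,\eta_{21})$ a.s. These two variables are conditionally iid given $E_1$, so they a.s.\ equal a function $h(E_1)$. The variable $h(E_1)$ is uniform on $B$. Using conditional quantiles of $E_1$ given $h(E_1)$, we find a measurable $e$ such that $(h(E_1),E_1)$ has the law of $(V_1,e(V_1,W_1))$. Here the $W_j$ are iid uniform on $[0,1]$ and independent of everything else. By (c), we may take
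\[
\Xi_{ij}=\Big(V_j,\ F_1\big(A_{2i-1},e(V_j,W_j),\eta_{2i-1,j}\big),\ F_2\big(A_{2i},e(V_j,W_j),\eta_{2i,j}\big)\Big).
\]
Let $\kappa_X(a,u,w)$ and $\kappa_Y(a,u,w)$ be the laws of $F_1(a,e(u,w),\eta_{11})$ and $F_2(a,e(u,w),\eta_{11})$. Given all $(V_j,W_j)$, the rows of $\Xi$ are independent. In each row, the measurements in distinct columns with locations $\bu$ and marks $\bw$ have law $M_{\bu,\bw}$.

\emph{Condition {\rm(H)}.} Put
\[
O'=(\Xi_{11},\Xi_{12},\ldots,\Xi_{1p}),\qquad O''=(\Xi_{21},\Xi_{2,p+1},\ldots,\Xi_{2,2p-1}).
\]
The indices $J_1,\ldots,J_{2p-1}$ are distinct with probability $1-O(1/N)$. Therefore, for every $\theta$,
\begin{equation}\label{eq:lim}
\E e^{\ii\theta^\top O'}=\lim\phi_{P_N}(\theta),\qquad\E e^{\ii\theta^\top(O'-O'')}=\lim\chi_{P_N}(\theta).
\end{equation}
The first relation shows that $O'$ and $O$ have the same law. Conditioning on the locations gives (H).

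\emph{Condition {\rm(C)}.} If $\liminf_N\Delta_2(Q^N)=0$, we may choose $P_N$ above such that also $\|\chi_{P_N}-\chi\|\to0$. Put
\[
\wt g(\theta,u,w)=\E[e^{\ii\theta^\top O'}\mid V_1=u,\,W_1=w].
\]
By (H), $\int\wt g(\theta,u,w)\,dw=g(\theta,u)$ for a.e.\ $u$. The vectors $O'$ and $O''$ are conditionally iid given $(V_1,W_1)$. So the second relation in \eqref{eq:lim} yields, for a.e.\ $\theta$,
\[
\iint|\wt g-g|^2\,du\,dw=\iint|\wt g|^2\,du\,dw-\int|g|^2\,du=\E e^{\ii\theta^\top(O'-O'')}-\chi(\theta)=0 .
\]
By Fubini's theorem and continuity in $\theta$, we have $\wt g(\cdot,u,w)=g(\cdot,u)$ for a.e.\ $(u,w)$. Thus the law of $O'$ given $(V_1,W_1)=(u,w)$ equals the law of $O$ given $V_1=u$. Conditioning further on $V_2,\ldots,V_p$ gives (C).\qed

\section{Proof of Proposition~\ref{prop:est}}\label{sec:est}
\emph{The statistics $\wh\Delta_1$ and $\wh\Delta_2$.} Unbiased estimators of $\phi_P$ and $\chi_P$ are
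\[
\wh\phi(\theta)=\frac1n\sum_{i=1}^ne^{\ii\theta^\top O_i},\qquad
\wh\chi(\theta)=\frac N{n(n-1)}\sum_{i\ne l}\mathbf 1(S_{i1}=S_{l1})\cos\big(\theta^\top(O_i-O_l)\big).
\]
Clearly $\E_P\|\wh\phi-\phi_P\|^2\le1/n$. The kernel of the $U$-statistic $\wh\chi(\theta)$ has second moment at most $N$, and its conditional mean given one period is bounded by $1$. Hoeffding's variance formula gives
\[
\E_P\|\wh\chi-\chi_P\|^2\le\frac4n+\frac{2N}{n(n-1)}\le\frac4n+\frac{4N}{n^2}.
\]
Define $\wh\Delta_1,\wh\Delta_2$ by substituting $\wh\phi,\wh\chi$ for $\phi_P,\chi_P$ in $\Delta_1(P),\Delta_2(P)$. The bounds $\rho_1,\rho_2$ follow from the triangle inequality.

\emph{A Lipschitz bound for $T^{(p)}$.} Let $\nu$ in \eqref{eq:T} be any finite signed measure. Let $\mathcal V$ be the class of functions
\[
v(m_1,\ldots,m_p)=\prod_{j=1}^pv_j(m_j)
\]
on $\mathcal S_N$, with complex $v_j$ and $|v_j|\le1$. Its convex hull $\mathcal K$ is compact and closed under products and conjugation. For a function $a$ on $\mathcal S_N$ put $\|a\|_\square=\sup_{v\in\mathcal V}|\E[a(S_1)v(S_1)]|$. The supremum is unchanged if it is taken over $\mathcal K$.

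For $\omega=(\bs,\bt)\in\R^{2p}$ let $a_{P,\omega}(S)=\varphi_{P_S}(\omega)$. Since
\[
a_{P,\omega}(m_1,\ldots,m_p)=\E_P\prod_{j=1}^pe^{\ii(s_jX_{m_j}+t_jY_{m_j})},
\]
we have $a_{P,\omega}\in\mathcal K$. This is the point at which we use that all $P_S$ are marginals of one law.

Expand the square in \eqref{eq:T}. We obtain four products whose factors are $a_{P,(\bs,\bt)}$, $a_{P,(\bs,0)}$, $a_{P,(0,\bt)}$ and their conjugates, and each of the three occurs four times. Replace $P$ by $P'$ in one factor at a time. The product of the other factors lies in $\mathcal K$, so the average over $S$ changes by at most the $\|\cdot\|_\square$-norm of the difference. Hence
\begin{equation}\label{eq:lip}
|T^{(p)}(P)-T^{(p)}(P')|\le\int\|a_{P,\omega}-a_{P',\omega}\|_\square\,\bar\nu(d\omega).
\end{equation}
Here $\bar\nu$ is four times the sum of the images of $|\nu|\otimes|\nu|$ under the maps sending $(\bs,\bt)$ to $(\bs,\bt)$, $(\bs,0)$ and $(0,\bt)$. It is a finite measure.

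\emph{The statistic $\wh\Delta_3$.} Put
\begin{align*}
D(P)&=\int\sup_{v\in\mathcal V}\Big|\frac1n\sum_{i=1}^nv(S_i)\,e^{\ii\omega^\top Z_i(S_i)}-\E\big[v(S_1)\,a_{P,\omega}(S_1)\big]\Big|\,\bar\nu(d\omega),\\
\wh\Delta_3&=\inf_{P'}\big(T^{(p)}(P')+D(P')\big),
\end{align*}
where the infimum is over all network laws. As an infimum of continuous functions of the data, $\wh\Delta_3$ is measurable. The right-hand side of \eqref{eq:lip} is at most $D(P)+D(P')$. It follows that
\[
|\wh\Delta_3-T^{(p)}(P)|\le D(P)\qquad\text{for every }P.
\]

The expression under the supremum in $D(P)$ is convex in each $v_j$ separately. The unit disc lies in the square with vertices $\pm1\pm\ii$. So the supremum is at most the maximum over the $4^{pN}$ choices with $v_j(m)\in\{\pm1\pm\ii\}$. Under $P$, each choice gives a centered average of iid variables of modulus $2^{p/2}$. By the maximal inequality for sub-Gaussian variables,
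\[
\E_PD(P)\le c\sqrt{\log(4^{pN})/n}\le c\sqrt{N/n}.
\]
Changing one period changes $D(P)$ by at most $2\bar\nu(\R^{2p})/n$. The bounded differences inequality now gives \eqref{eq:tail}.

\emph{The case of $T_\beta$.} Let $k(x)=|x|^\beta\psi(x)$, where $\psi$ is smooth, even, compactly supported and equal to $1$ on $[-1,1]^p$. The Fourier transform of $k$ is $O((1+|\bs|)^{-p-\beta})$. Hence $k(x)=\int e^{\ii\bs^\top x}\,\nu(d\bs)$ for a finite symmetric signed measure $\nu$. For this $\nu$ and iid $(\mathbf X_l,\mathbf Y_l)$ with law $\pi$, \eqref{eq:T} equals
\[
\E\Big[k(\mathbf X_1-\mathbf X_2)\big(k(\mathbf Y_1-\mathbf Y_2)+k(\mathbf Y_3-\mathbf Y_4)-2k(\mathbf Y_1-\mathbf Y_3)\big)\Big].
\]
If $\pi$ is concentrated on $[0,1]^{2p}$, this is the usual moment formula for $T_\beta(\pi)$; see \cite[Section 1.1]{MMRT}. So the preceding argument applies.\qed

\appendix
\section{Cycles in the reporting graph}
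Recall that $\lambda_N=np(p-1)/(N-1)$. For $\ell\ge2$ let $C_\ell$ be the number of cycles in $G$ with $\ell$ periods and $\ell$ stations. The following facts are standard, and for graphs they go back to Erd\H os and R\'enyi \cite{ER}.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[\rm1.] The probability that $S_1,\ldots,S_n$ are disjoint is at least $1-n^2p^2/(2N)$. It converges to $e^{-\lambda/2}$ if $n^2p^2/N\to\lambda$.
\item[\rm2.] $\E C_\ell\le\lambda_N^\ell/(2\ell)$. If $\lambda_N\to\lambda\in(0,1)$, then $\P(G\text{ is a forest})\to e^{\lambda/2}\sqrt{1-\lambda}$.
\item[\rm3.] If $\lambda_N<1$, then $\P(\text{period $1$ lies on a cycle}\mid S_1)\le p^2/(N(1-\lambda_N))$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf1.} Two given periods share a station with probability at most $p^2/N$, which gives the bound. The exact probability is $\prod_{i=1}^{n-1}\prod_{j=0}^{p-1}(1-ip/(N-j))$. Taking logarithms gives the limit.

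{\bf2.} A period contains two given stations with probability $q=p(p-1)/(N(N-1))$, and $nNq=\lambda_N$. In terms of falling factorials, $\E C_\ell=(n)_\ell(N)_\ell\,q^\ell/(2\ell)$. This gives the bound.

Consider a joint factorial moment of $C_2,\ldots,C_L$. Families of vertex-disjoint cycles contribute, in the limit, the corresponding moment of independent Poisson variables with means $\lambda^\ell/(2\ell)$. The union of any other family of distinct cycles has $v$ vertices and $e>v$ edges. It has $O(N^v)$ placements, each present with probability at most $(p/N)^e$. Such families therefore contribute $O(1/N)$.

Hence $(C_2,\ldots,C_L)$ converges in law to these Poisson variables. The bound on $\E C_\ell$ controls the cycles with $\ell>L$, and so
\[
\P(G\text{ is a forest})\to\exp\Big(-\sum_{\ell\ge2}\frac{\lambda^\ell}{2\ell}\Big)=e^{\lambda/2}\sqrt{1-\lambda}.
\]

{\bf3.} A cycle through period $1$ joins two stations of $S_1$ by a path with $\ell-1$ other periods and $\ell-2$ further stations. Given $S_1$, the expected number of such paths is at most $p^2n^{\ell-1}N^{\ell-2}q^{\ell-1}=p^2\lambda_N^{\ell-1}/N$. Sum over $\ell\ge2$.
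\end{proof}

\end{document}
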